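# SHARP WEAK-TO-STRONG GENERALIZATION UNDER GENERAL COVARIANCE: OVERSPECIFIED STUDENTS ARE NEITHER NECESSARY NOR SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In weak-to-strong generalization, a student that sees only the labels of a weaker teacher becomes more accurate than that teacher. For random feature models with early stopping, the known guarantees take the student to be infinitely wide, or wide enough to behave as if it were.

We determine the best student-to-teacher error ratio of two-layer linear random feature networks, up to absolute constants. The result covers every target, every student wider than its teacher, and every covariance satisfying one nondegeneracy condition. The ratio is the sum of its infinite-width value and an explicit width penalty that does not depend on the target. This gives a necessary and sufficient spectral condition for the ratio to vanish. A student can succeed with far fewer neurons than the dimension, or with only a vanishing fraction more than its teacher. A heavily overspecified student can fail where an infinitely wide one succeeds. For a class of spectra that includes the spiked and power-law models we study, no shrinking linear training rule avoids the penalty.

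## 1 INTRODUCTION

Burns et al. (2023) observed that a large model fine-tuned on a smaller model's predictions can surpass its supervisor. Medvedev et al. (2025) proved that the same happens in random feature networks, because early stopping keeps the student from copying the teacher's errors.

Our starting point is the paper *Provable Weak-to-Strong Generalization via Overspecified Students and Underspecified Teachers*, cited below as OSUT. It studies a teacher of width $M$ and a student of width $N$ in dimension $d$, with $N\gg d>M$. Its main theorem (OSUT, Theorem 4.3) concerns a two-level covariance with $M\asymp m$ and $d\asymp m^{3/2}$, and a target with exponents $2<\alpha+\beta<3$. It bounds the ratio of student error to teacher error by $m^{-1/2}+m^{2-\alpha-\beta}$. Three questions remain.

- (**Q1**) What is the true order of the ratio, for a general covariance and target?
- (**Q2**) How wide must the student be?
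- (**Q3**) Could a different regularizer succeed with a narrower student?

The closest recent work is by Oliveira & Paquette (2026), who analyze deterministic equivalents for an infinitely wide student. Both they and OSUT leave the quantitative effect of student width open. A finite student adds errors from its own random features, and these must be compared with a teacher error that may be arbitrarily small. Our contributions are as follows.

- We prove matching upper and lower bounds on the optimally stopped ratio for general covariance, target and widths (Theorem 4.3). They yield a necessary and sufficient condition for the ratio to vanish (Corollary 4.4).
- We extend the lower bound from gradient flow to all shrinking linear training rules (Theorem 4.5).
- In the model of OSUT, we show that the ratio has order $\min\{1,\ m^{-1/2}+m^{3/2-\alpha-\beta}+m/N\}$ for all real $\alpha,\beta$ (Theorem 4.6). This improves the rate, the range of targets and the required width.
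- We give two problems with the same target and dimension $d\sim M$. One requires $N\gg M^{3/2}$, and the other only $N-M\gg\sqrt M$ (Proposition 4.7).

## 2 RELATED WORK

**Weak-to-Strong Generalization with Random Features.** Medvedev et al. (2025) introduced the pairing of a population-optimal teacher with an early-stopped student. They showed that the student can nearly square the teacher's error and can do no better. Oliveira & Paquette (2026) derived the infinite-width curve (2) below and used it to study ReLU features, assuming that it describes the random model.

Finite students have been studied under other training rules. Wu et al. (2026) treat two-stage ridge regression, with a deterministic equivalent whose general error bound is additive, and derive scaling laws for power-law spectra. Zeinalpour & Najafi (2026) find sample-size and width thresholds for ridgeless students trained to convergence. Our bounds are multiplicative, concern the best point of the entire gradient flow, and assume no scaling regime.

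**Deterministic Equivalents.** The formulas in our auxiliary Lemma C.1 are familiar from work on sketching and ridge regression (Dereziński et al., 2020; Simon et al., 2023; LeJeune et al., 2024; Cheng & Montanari, 2024; Defilippis et al., 2024). We prove the version we need, using a concentration argument in the spirit of Chatterjee (2007). Single-stage training at finite width is analyzed by Bodin & Macris (2021) and Paquette et al. (2024). The latter identify, for power laws, the loss caused by feature distortion that also drives our width penalty. The use of Fisher information along rotations in Theorem 4.5 is related to the lower bounds of Wahl (2022) for principal component analysis.

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notations.** We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable and $e_i$ for the standard basis vectors. The constants $c,C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ are absolute. When a hypothesis itself uses $\asymp$, they may also depend on the constants and fixed parameters in that hypothesis.

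### 3.1 MODEL AND SPECTRAL QUANTITIES

The input is $x\sim\mathcal N(0,\Lambda)$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. The target is $x^\top\theta^*$, with signal vector $v=\Lambda^{1/2}\theta^*\ne0$. A network $x^\top Uz$ has signal vector $\Lambda^{1/2}Uz$. Its mean squared error (MSE) is the squared distance from this vector to $v$.

**Teacher Model.** The teacher has a fixed first layer $U_{\mathsf{TE}}\in\mathbb R^{d\times M}$ with i.i.d. centered Gaussian entries, where $M<d$. Its output layer minimizes the population MSE. Let $P$ be the orthogonal projection onto the range of $\Lambda^{1/2}U_{\mathsf{TE}}$. The teacher's signal vector is $Pv$, and $\mathcal E_{\mathsf{TE}}=\mathbb E\|v-Pv\|^2$.

**Student Model and Learning Dynamics.** The student has an independent first layer $U_{\mathsf{ST}}\in\mathbb R^{d\times N}$ with i.i.d. $\mathcal N(0,1/N)$ entries. Put $X=\Lambda^{1/2}U_{\mathsf{ST}}$ and $\hat\Lambda=XX^\top$. Gradient flow on $\frac12\|Pv-Xz\|^2$ from $z=0$ gives
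$$\mathcal E_N(t)=\mathbb E\|v-(I-e^{-t\hat\Lambda})Pv\|^2 .$$
For $N=\infty$ we set $\hat\Lambda=\Lambda$.

**Performance Measure.** We study
$$\rho_N=\inf_{t\ge0}\mathcal E_N(t)/\mathcal E_{\mathsf{TE}}.$$
If $\rho_N\to0$, the performance gap recovered of Burns et al. (2023) tends to one. The expected approximation error is nonincreasing in the width, so $\rho_N\ge1$ when $N\le M$. We therefore take $N>M$.

**Spectral Quantities.** Let $\kappa>0$ solve $\sum_i\lambda_i/(\lambda_i+\kappa)=M$, and define
$$L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad w_i=L_i(1-L_i),\qquad q=\sum_iw_i,\qquad D=N-M+q. \tag{1}$$
Thus $q\le M$ is the effective number of modes that the teacher learns only partly. Our only condition on the spectrum is the following.

**Standing Assumption.** $q\ge q_0$, where $q_0$ is a sufficiently large absolute constant.

With $\gamma_i=1-e^{-u\lambda_i}$, define
$$V(u)=\frac1q\sum_i\gamma_i^2w_i,\qquad \mathcal G(u)=\sum_jv_j^2\big[(1-\gamma_jL_j)^2+w_jV(u)\big]. \tag{2}$$
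Then $\mathcal G(\infty)=\sum_j(1-L_j)v_j^2$. We set
$$\mathcal R=\inf_{u\ge0}\frac{\mathcal G(u)}{\mathcal G(\infty)},\qquad \chi=\frac{\sum_j(1-L_j)^2v_j^2}{\sum_j(1-L_j)v_j^2}.$$
The *width penalty* is
$$\Phi=\sum_i\Phi_i,\qquad \Phi_i=\frac{\kappa\lambda_i}{(\kappa\sqrt D+\lambda_i\sqrt q)^2}\asymp\min\Big\{\frac{\lambda_i}{D\kappa},\frac{\kappa}{q\lambda_i}\Big\}. \tag{3}$$
Since $D\ge q$, we have $w_i/D\le\Phi_i\le L_i/\sqrt{qD}$, and
$$\Phi_i\le\frac{w_i}q,\qquad \frac qD\le\Phi\le\frac M{\sqrt{qD}}. \tag{4}$$

**Effective Time.** Let $\ell_i(u)=u\lambda_i/(1+u\lambda_i)$. For $t>0$, define $u=u(t)$ by
$$\frac ut+\frac1N\sum_i\ell_i(u)=1 .$$
The function $u(t)$ is continuous and increasing, and $u(t)/t$ is decreasing. It attains exactly those $u>0$ with $\sum_i\ell_i(u)<N$. These include all $u\le1/\kappa$, and in particular $u_*:=\kappa^{-1}\sqrt{q/D}$.

## 4 SHARP CHARACTERIZATION OF WEAK-TO-STRONG GENERALIZATION

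Section 4.1 gives the general results, and Section 4.2 evaluates them for specific spectra. Section 4.3 outlines the argument. Full proofs are in Appendices A to C.

### 4.1 GENERAL COVARIANCE AND GENERAL GROUND TRUTH

**Theorem 4.1** (Teacher MSE and infinite-width student MSE). *Uniformly in $t\ge0$,*
$$\mathcal E_{\mathsf{TE}}=(1+O(q^{-1/2}))\,\mathcal G(\infty),\qquad \mathcal E_\infty(t)=(1+O(q^{-1/2}))\,\mathcal G(t).$$

**Remark 1:** These formulas agree with Oliveira & Paquette (2026) but differ from Theorems 4.1 and 4.2 of OSUT. The proof of Lemma A.1 there uses $P_{ij}=\lambda_iZ_{ij}$, whereas its definition of $Z$ gives $P_{ij}=\sqrt{\lambda_i\lambda_j}Z_{ij}$. This can change the order of the teacher's error, so we do not rely on those results.

**Theorem 4.2** (Finite-width student MSE). *If $u_*\le u(t)\le1/\kappa$, then*
$$\Big|\sqrt{\mathcal E_N(t)}-\sqrt{\mathcal E_\infty(u(t))}\Big|\le C\sqrt{\Phi\,\mathcal E_{\mathsf{TE}}}.$$

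Our main result shows that no stopping time avoids this error term.

**Theorem 4.3** (Matching bounds on the MSE ratio). *For every $v\ne0$ and every $N>M$,*
$$\boxed{\ \rho_N\asymp\mathcal R+\min\{1,\Phi\}.\ } \tag{5}$$
*If $\Phi\le\mathcal R$, then moreover*
$$\rho_N=\Big(1+O\big(q^{-1/2}+(\Phi/\mathcal R)^{1/3}\big)\Big)\mathcal R. \tag{6}$$

**Remark 2:** The target enters (5) only through $\mathcal R$, and the student width only through $\Phi$. The minimum in (3) reflects two options for each mode. If the student learns mode $i$, it inherits the teacher's noise there, at relative cost at most about $\kappa/(q\lambda_i)$. If it does not, its own features leak signal into that mode, at relative cost about $\lambda_i/(D\kappa)$. The two costs cross at $\lambda_i=1/u_*$.

**Corollary 4.4** (Necessary and sufficient condition). *Along any sequence of problems:*

1. *$\rho_N\to0$ if and only if $\mathcal R\to0$ and $\Phi\to0$.*
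2. *Given $\mathcal R\to0$, the condition $N-M\gg q$ is necessary and $N\gg M^2/q$ is sufficient.*
3. *If $q\asymp M$, then $\rho_N\to0$ if and only if $\chi\to0$ and $N/M\to\infty$.*

We now turn to (**Q3**). A *shrinking linear rule* outputs the signal vector $G(X)Pv$, where $G$ is measurable, $\|G\|_{\rm op}\le1$, and $G(OX)=OG(X)O^\top$ for every orthogonal $O$. The map $G$ may be tuned using $\Lambda$ and $v$. Every spectral filter $g(\hat\Lambda)$ with $|g|\le1$ qualifies, including gradient flow, ridge regression and spectral cutoff.

**Theorem 4.5** (Lower bound for other training rules). *Every shrinking linear rule has expected MSE at least*
$$c\Big(\chi+\min\Big\{1,\frac qM\Phi\Big\}\Big)\mathcal E_{\mathsf{TE}}.$$

### 4.2 SPIKED AND POWER-LAW COVARIANCES

**Theorem 4.6** (Exact order in the model of OSUT). *Let $M\asymp m$, $d\asymp m^{3/2}$ and $K\asymp m^{1/2}$. Suppose that $\lambda_i\asymp1$ and $v_i^2\asymp m^\alpha$ for $i\le K$, and that $\lambda_i\asymp m^{-1}$ and $v_i^2\asymp m^{-\beta}$ for $i>K$. For all real $\alpha,\beta$, all large $m$ and all $N>M$,*
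$$\rho_N\asymp\min\Big\{1,\ m^{-1/2}+m^{3/2-\alpha-\beta}+\frac mN\Big\}.$$
*The time $T=N/((N-M)\kappa)$ attains this order, and no shrinking linear rule attains a smaller order.*

**Remark 3:** Throughout the range covered by OSUT, the ratio has order $m^{-1/2}$. This is polynomially below their bound when $\alpha+\beta<5/2$. The ratio vanishes exactly when $\alpha+\beta>3/2$ and $N\gg m$. In particular, an underspecified student with $m\ll N\ll d$ succeeds.

**Proposition 4.7** (Two extreme width thresholds). *Let $M\to\infty$, $d=M+\lceil\sqrt M\rceil$ and $v=e_1$. Let $\lambda_i=1$ for $i\le K$ and $\lambda_i=1/M$ otherwise.*

1. *If $K=1$, then $\rho_N\to0$ if and only if $N\gg M^{3/2}$.*
2. *If $K=M-\lceil\sqrt M\rceil$, then $\rho_N\to0$ if and only if $N-M\gg\sqrt M$.*

**Remark 4:** In both cases $q\asymp\sqrt M$, so both thresholds in Corollary 4.4(2) are attained. In the first case, a student with $N\asymp M^{5/4}\gg d$ gains at most a constant factor, although $\rho_\infty\to0$.

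**Proposition 4.8** (Power laws). *Let $\lambda_i\asymp i^{-a}$ with $a>1$, let $d\ge2M$, and let $v$ be a fixed unit vector of finite support. For large $M$ and all $N>M$,*
$$\mathcal E_{\mathsf{TE}}\asymp M^{-a},\qquad \rho_N\asymp M^{-a}+(M/N)^{(a+1)/(2a)}.$$
*No shrinking linear rule attains a ratio of smaller order.*

**Remark 5:** The student therefore squares the teacher's error exactly when $N\gtrsim M^{1+2a^2/(a+1)}$. A network trained on true labels reaches that error at the polynomially smaller width $M^2$. The width penalty is thus larger than the student's approximation error would suggest.

### 4.3 PROOF SKETCH

We first separate the signal that the student misses from the noise that it inherits.

**Lemma 4.9** (Decomposition of student MSE). *Let $G$ be a shrinking linear rule, or $G=I-e^{-t\Lambda}$. Then $\mathbb E\|v-GPv\|^2=\sum_jv_j^2(b_j+n_j)$, where*
$$b_j=\mathbb E\|e_j-P_{jj}Ge_j\|^2,\qquad n_j=\sum_{i\ne j}\mathbb E\|Ge_i\|^2\;\mathbb EP_{ij}^2 .$$

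Let $\xi_i\ge0$ be a random variable, independent of $P$, whose law is defined by $\mathbb Ef(\xi_i)=\mathbb E\,e_i^\top f(\hat\Lambda)e_i$. Put
$$\psi_i(u)=\frac{\lambda_i}{(1+u\lambda_i)^2},\qquad \psi=\sum_i\psi_i,\qquad \Delta(u)=N-\sum_i\ell_i(u)^2 .$$
These functions decrease in $u$, with $\psi_i(u_*)=\kappa D\Phi_i$ and $\Delta(1/\kappa)=D$.

The gradient flow residual $e^{-t\xi_i}$ is a Lipschitz function of the ridge residual $(1+t\xi_i)^{-1}$. Hence two moments of a resolvent control the flow. Below, $q_1$ is the absolute constant of Lemma C.1.

**Lemma 4.10** (Dynamics of the finite student). *Let $u=u(t)$ satisfy $\Delta(u)\ge q_1$. Write $\ell_i=\ell_i(u)$ and $Y_i=(1+t\xi_i)^{-1}$. Then $\ell_i/2\le\mathbb E(1-Y_i)\le2\ell_i$, and*
$$\frac{\ell_i^2}{2\lambda_i\Delta(u)}\sum_{k\ne i}\psi_k(u)\le\operatorname{Var}Y_i\le\frac{C\ell_i^2\psi(u)}{\lambda_i\Delta(u)}, \tag{7}$$
$$\|e^{-t\xi_i}-e^{-u\lambda_i}\|_2^2\le\frac{C\ell_i^2\psi(u)}{\lambda_i\Delta(u)}. \tag{8}$$

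Inequality (8) gives the upper bounds. For the lower bound we apply (7) at two times $t<t'$. If $\xi_j$ rarely fell below $1/t$, the variance at $t'$ would be at most about $(t/t')^2$ times the variance at $t$. By (7), the contribution of unlearned modes does not decay that fast. So $\xi_j$ has mass below $1/t$, and the flow has not yet fitted that mass.

**Lemma 4.11** (Lower bound in every direction). *For gradient flow, every $j$ and every $t\ge0$,*
$$b_j(t)+n_j(t)\ge c\,(1-L_j)\min\{1,\Phi\}.$$

## 5 CONCLUSION

The best error ratio of an early-stopped linear random feature student has the order of its infinite-width ratio plus a target-independent width penalty. The required width is set by the spectrum, and it can lie far below or far above the dimension.

Our results concern expected errors, Gaussian features and population training. We do not prove universality for nonlinear features. The standing assumption excludes spectra with very few partly learned modes, such as fast geometric decay. We also do not determine the leading constant when $\Phi$ dominates, or whether the factor $q/M$ in Theorem 4.5 is needed.

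## A DEFERRED PROOFS FOR GENERAL COVARIANCE

Lemma C.1 with $n=M$ and $\sigma=0$ gives
$$\|P_{jj}-L_j\|_2\le Cw_jq^{-1/2},\qquad \mathbb EP_{ij}^2=(1+O(q^{-1/2}))\frac{w_iw_j}q\quad(i\ne j). \tag{9}$$
We take $q_0\ge q_1$ large enough that the relative errors $O(q^{-1/2})$ here and in Theorem 4.1 are at most $1/2$. In particular,
$$\tfrac12L_j\le\|P_{jj}\|_2\le\tfrac32L_j,\qquad \|1-P_{jj}\|_2\ge\tfrac12(1-L_j). \tag{10}$$
We often use $w_i=\kappa L_i^2/\lambda_i$ and $w_i\le1-L_i\le\kappa/\lambda_i$.

### A.1 PROOF OF LEMMA 4.9

The matrices $P$ and $G$ are independent, and each law is invariant under conjugation by diagonal sign matrices. Hence $\mathbb EP$, $\mathbb EG$, $\mathbb EG^\top G$ and $\mathbb E(I-GP)^\top(I-GP)$ are diagonal. The MSE is therefore $\sum_jv_j^2\,\mathbb E\|e_j-GPe_j\|^2$. Write
$$e_j-GPe_j=(e_j-P_{jj}Ge_j)-\sum_{i\ne j}P_{ij}Ge_i .$$
All cross terms vanish on averaging over $G$. $\square$

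For gradient flow the lemma reads
$$b_j(t)=\|1-P_{jj}+P_{jj}e^{-t\xi_j}\|_2^2,\qquad n_j(t)=\sum_{i\ne j}\|1-e^{-t\xi_i}\|_2^2\,\mathbb EP_{ij}^2, \tag{11}$$
with $\xi_i=\lambda_i$ when $N=\infty$. So $b_j$ is nonincreasing, $n_j$ is nondecreasing, and
$$b_j(t)\ge\mathbb E(1-P_{jj})^2,\qquad b_j(t)\ge\mathbb Ee^{-2t\xi_j}\ge e^{-2}\,\mathbb P(\xi_j<1/t). \tag{12}$$

### A.2 PROOF OF THEOREM 4.1

Since $P$ is a projection with diagonal mean, $\mathcal E_{\mathsf{TE}}=\sum_jv_j^2\,\mathbb E(1-P_{jj})$. The first claim follows from (9).

For $N=\infty$, we have $w_j\le1-\gamma_jL_j$, so (9) gives
$$b_j=(1+O(q^{-1/2}))(1-\gamma_jL_j)^2,\qquad n_j=(1+O(q^{-1/2}))\frac{w_j}q\sum_{i\ne j}\gamma_i^2w_i.$$
The omitted term $i=j$ is at most $(1-\gamma_jL_j)^2/q$. Summing against $v_j^2$ proves the second claim. $\square$

### A.3 PROOF OF LEMMA 4.10

Apply Lemma C.1 to the rows of $\sqrt NX$, with $n=N$ and $\sigma=N/t$. Then $\Pi=t\hat\Lambda(I+t\hat\Lambda)^{-1}$, $u=u(t)$ and $r=\Delta(u)$. We have $\mathbb E(1-Y_i)=\mathbb E\Pi_{ii}$, which gives the bounds on the mean. For every constant $y$,
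$$\mathbb E(1-Y_i-y)^2=\mathbb E(\Pi_{ii}-y)^2+\sum_{k\ne i}\mathbb E\Pi_{ik}^2 .$$
In the notation of that lemma, $\omega_i\omega_k=\ell_i^2\psi_k(u)/\lambda_i$. Dropping the first term gives the lower bound in (7). Taking $y=\ell_i$ gives
$$\mathbb E(Y_i-1+\ell_i)^2\le\frac{C\ell_i^2\psi(u)}{\lambda_i\Delta(u)},$$
and hence the upper bound in (7).

The function $F(y)=e^{1-1/y}$ is $(4/e)$-Lipschitz on $(0,1]$. Since $F(Y_i)=e^{-t\xi_i}$ and $F(1-\ell_i)=e^{-u\lambda_i}$, (8) follows. $\square$

### A.4 PROOF OF THEOREM 4.2

We work in a larger window, which is needed for (6). Let $A\ge1$ satisfy either $A=1$ or $A\Phi\le1/4$.

We claim that every $u\le A/\kappa$ is attained and has $\Delta(u)\ge\max\{D/2,q\}$. This is clear for $A=1$. Otherwise $Aq\le D/4$ by (4). Since $\ell_i(A/\kappa)-L_i\le(A-1)w_i$,
$$\sum_i\ell_i(u)\le M-q+Aq<N,\qquad \Delta(u)\ge D-2Aq\ge D/2\ge q .$$

For $u=u(t)\in[u_*,A/\kappa]$, it follows that $\psi(u)/\Delta(u)\le2\kappa\Phi$. Also $\ell_i^2/\lambda_i\le\min\{u,1/\lambda_i\}$. So (8) gives
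$$\|e^{-t\xi_i}-e^{-u\lambda_i}\|_2^2\le C\Phi\min\{A,\kappa/\lambda_i\}.$$

Now replace each $e^{-t\xi_i}$ in (11) by $e^{-u\lambda_i}$ and use the triangle inequality. By (9) and (10), the squared change in $\sqrt{b_j}$ is at most $CL_j^2\Phi\kappa/\lambda_j=C\Phi w_j$. The squared change in $\sqrt{n_j}$ is at most $CA\Phi w_j$.

Let $\mathcal B_N=\sum_jv_j^2b_j$ and $\mathcal V_N=\sum_jv_j^2n_j$. As $\sum_jv_j^2w_j\le2\mathcal E_{\mathsf{TE}}$, we obtain, with $\delta=C\sqrt{A\Phi\mathcal E_{\mathsf{TE}}}$,
$$\big|\sqrt{\mathcal B_N(t)}-\sqrt{\mathcal B_\infty(u)}\big|\le\delta,\qquad \big|\sqrt{\mathcal V_N(t)}-\sqrt{\mathcal V_\infty(u)}\big|\le\delta. \tag{13}$$
The case $A=1$ proves the theorem. $\square$

### A.5 PROOF OF LEMMA 4.11

Since $b_j(0)=1$, assume $t>0$. Write $u=u(t)$ and $b_j(t)+n_j(t)=\epsilon(1-L_j)$. It suffices to show that $\Phi\le C\epsilon$ whenever $\epsilon$ is below a small absolute constant. By (10) and (12), $1-L_j\le4\epsilon$, so $w_j\ge(1-L_j)/2$.

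Let $J>8$ be an absolute constant, to be fixed in Step 4, and take $q_0\ge2Jq_1$. Define
$$H(u)=\frac1q\sum_i\ell_i(u)^2w_i.$$

**Step 1: Lemma 4.10 applies while $H$ is small.** Suppose $H(\bar u)\le1/8$. We claim that every attained $u'\le J\max\{\bar u,1/\kappa\}$ has $\Delta(u')\ge q/(2J)\ge q_1$.

If $u'\le1/\kappa$, then $\Delta(u')\ge D\ge q$. Otherwise put $u''=\max\{1/\kappa,u'/J\}$ and $f(x)=x/(1+x)^2$. This function increases on $[0,1]$ and satisfies $f(kx)\ge f(x)/k$ for $k\ge1$.

The indices with $\bar u\lambda_i\le1$ have total weight $\sum w_i\ge q/2$, because all other indices have $\ell_i(\bar u)^2>1/4$. For each such index, either $u''=1/\kappa$ or $\lambda_i/\kappa\le u''\lambda_i\le1$. In both cases $f(u''\lambda_i)\ge f(\lambda_i/\kappa)=w_i$. Since $N>\sum_i\ell_i(u')$,
$$\Delta(u')\ge\sum_if(u'\lambda_i)\ge\frac1J\sum_if(u''\lambda_i)\ge\frac q{2J}.$$

**Step 2: the learned modes contribute little to $\Phi$.** Consider a time $\bar t\le t$ with $H(u(\bar t))\le1/8$. Lemma 4.10 and the inequality $1-e^{-x}\ge x/(1+x)$ give $\|1-e^{-\bar t\xi_i}\|_2\ge\ell_i(u(\bar t))/2$. By (9)–(12),
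$$2\epsilon w_j\ge\mathbb E(1-P_{jj})^2+n_j(\bar t)\ge c\,w_jH(u(\bar t)).$$
Here $\mathbb E(1-P_{jj})^2$ covers the summand $i=j$ of $H$. The function $H(u(\cdot))$ is continuous and starts at zero. For small $\epsilon$ it therefore cannot reach $1/8$ by time $t$, and $H(u)\le C\epsilon$.

Let $\mathcal I=\{i:\ell_i(u)>1/J\}$. By (4),
$$\sum_{i\in\mathcal I}\Phi_i\le J^2H(u)\le CJ^2\epsilon. \tag{14}$$
By (12), $\mathbb P(\xi_j\ge1/t)\ge1/2$, so $\mathbb E(1-Y_j)\ge1/4$. Lemma 4.10 then gives $\ell_j(u)\ge1/8$. In particular $j\in\mathcal I$.

**Step 3: comparison of two times.** Let $u(t_*)=u_*$, and set
$$t'=J\max\{t,t_*\},\qquad u'=u(t'),\qquad s=t/t'.$$
The monotonicity of $u(t)$ and $u(t)/t$ gives
$$\max\{u,u_*\}\le u'\le J\max\{u,u_*\},\qquad s\le\min\{1/J,\ u/u'\}. \tag{15}$$
By Step 1, Lemma 4.10 applies at both $t$ and $t'$.

Let $Y=(1+t\xi_j)^{-1}$ and $Y'=(1+t'\xi_j)^{-1}$. Then $Y'=h(Y)$, where $h(y)=sy/(1-y+sy)$. The map $h$ takes values in $[0,1]$ and is $4s$-Lipschitz on $[0,1/2]$. Moreover $Y'=h(\min\{Y,1/2\})$ unless $\xi_j<1/t$. Hence, by (12),
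$$\operatorname{Var}Y'\le32s^2\operatorname{Var}Y+2\,\mathbb P(\xi_j<1/t)\le32s^2\operatorname{Var}Y+2e^2\epsilon\kappa/\lambda_j .$$
Insert (7) on both sides, using $\ell_j(u')\ge1/8$ and $\Delta(u')\le\Delta(u)$. This yields
$$\sum_{i\ne j}\psi_i(u')\le C_1s^2\psi(u)+C_1\epsilon\kappa\Delta(u'), \tag{16}$$
where the absolute constant $C_1$ does not depend on $J$.

**Step 4: absorbing the right side.** By (15),
$$\frac{s^2\psi_i(u)}{\psi_i(u')}=\Big(\frac{s+su'\lambda_i}{1+u\lambda_i}\Big)^2\le\min\big\{1,\ (J^{-1}+\ell_i(u))^2\big\}.$$
For $i\notin\mathcal I$ this is at most $4/J^2$. Fix $J>8$ with $4C_1/J^2\le1/2$. Since $j\in\mathcal I$, (16) gives
$$\tfrac12\psi(u')\le(1+C_1)\sum_{i\in\mathcal I}\psi_i(u')+C_1\epsilon\kappa\Delta(u')\le C\epsilon\kappa\,(D+\Delta(u')).$$
The last step uses $\psi_i(u')\le\psi_i(u_*)=\kappa D\Phi_i$ and (14).

To bound $\Delta(u')$, note that
$$L_i^2-\ell_i(u')^2\le2L_i(1-\ell_i(u'))\le\frac{\kappa L_i^2}{\lambda_i}+\frac{\lambda_i(1-\ell_i(u'))^2}{\kappa}=w_i+\frac{\psi_i(u')}\kappa .$$
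Summing gives $\Delta(u')\le2D+\psi(u')/\kappa$. For small $\epsilon$ we conclude that $\psi(u')\le C\epsilon\kappa D$.

Finally, each $i\notin\mathcal I$ has $u\lambda_i\le1$. By (15), $1+u'\lambda_i\le2J(1+u_*\lambda_i)$. Thus
$$\sum_{i\notin\mathcal I}\Phi_i\le\frac{4J^2\psi(u')}{\kappa D}\le C\epsilon .$$
Together with (14), this gives $\Phi\le C\epsilon$. $\square$

### A.6 PROOF OF THEOREM 4.3

Take $A$ and $\delta$ as in Section A.4. We first show that stopping outside the window $[u_*,A/\kappa]$ gains little.

At the left endpoint, $1-e^{-u_*\lambda_i}\le2\ell_i(u_*)$ and
$$\ell_i(u_*)^2w_i/q\le u_*^2\kappa\psi_i(u_*)/q=\Phi_i .$$
Hence $\mathcal V_\infty(u_*)\le\delta^2$, after enlarging the constant in $\delta$.

At the right endpoint, $L_je^{-A\lambda_j/\kappa}\le(1-L_j)/A$. By (10) and (11),
$$\sqrt{\mathcal B_\infty(A/\kappa)}\le(1+3/A)\sqrt{\mathcal B_0},\qquad \mathcal B_0:=\sum_jv_j^2\,\mathbb E(1-P_{jj})^2 .$$
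By (12), $\mathcal B_0$ is a lower bound on $\mathcal B_N$ and $\mathcal B_\infty$ at all times. By (13), both endpoint estimates hold for the finite student, with an extra $\delta$ on the square roots.

Take either student at any stopping time. If its effective time lies outside the window, move it to the nearest endpoint. Since $\mathcal B$ is nonincreasing and $\mathcal V$ is nondecreasing, a root MSE of $x$ becomes at most $(1+3/A)x+2\delta$. Switching to the other student costs at most $2\delta$, by (13). Therefore
$$\sqrt{\rho_N}\le(1+3/A)\sqrt{\rho_\infty}+C\sqrt{A\Phi},\qquad \sqrt{\rho_\infty}\le(1+3/A)\sqrt{\rho_N}+C\sqrt{A\Phi}. \tag{17}$$

Letting $t\to\infty$ shows that $\rho_\infty\le1$. It also shows that $\rho_N\le2$: if $P'$ projects onto the range of $X$, then
$$\|v-P'Pv\|^2\le\|v-P'v\|^2+\|v-Pv\|^2,$$
and both terms have mean at most $\mathcal E_{\mathsf{TE}}$. In the other direction, Lemma 4.11 and Theorem 4.1 give $\rho_N\gtrsim\min\{1,\Phi\}$.

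These bounds prove (5) when $\Phi\ge1$. When $\Phi<1$, combine them with (17) at $A=1$ and with $\rho_\infty=(1+O(q^{-1/2}))\mathcal R$.

For (6), first suppose $\Phi\le\rho_\infty/8$. Take $A=(\rho_\infty/\Phi)^{1/3}$. Then $A\Phi\le1/4$ and $\sqrt{A\Phi}=\sqrt{\rho_\infty}/A$, so (17) gives $\rho_N/\rho_\infty=1+O(1/A)$. If instead $\rho_\infty/8<\Phi\le\mathcal R$, then (6) follows from (5). $\square$

### A.7 PROOF OF COROLLARY 4.4

Part 1 follows from (5), and part 2 then follows from (4).

For part 3, $q\asymp M$ implies $D\asymp N$. By (4), $\Phi\to0$ if and only if $N/M\to\infty$. The identity $1-\gamma_jL_j=(1-L_j)(1+\lambda_je^{-u\lambda_j}/\kappa)$ gives
$$\chi\le\frac{\mathcal G(u)}{\mathcal G(\infty)}\le\Big(1+\frac1{u\kappa}\Big)^2\chi+V(u). \tag{18}$$
Since $\gamma_i^2\le u\lambda_i$, we also have $V(u)\le u\kappa M/q$. Taking $u\kappa$ to be an arbitrarily small constant shows that $\mathcal R\to0$ if and only if $\chi\to0$. $\square$

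### A.8 PROOF OF THEOREM 4.5

Write $\mathbb EG=\operatorname{diag}(g_1,\dots,g_d)$. For $i\ne j$, let $O_\theta$ rotate the $(i,j)$ plane by the angle $\theta$. By equivariance,
$$\mathbb E\,G(O_\theta X)_{ij}=\pm(g_i-g_j)\sin\theta\cos\theta .$$
The columns of $O_\theta X$ are independent Gaussians with covariance $O_\theta\Lambda O_\theta^\top/N$. Their total Fisher information at $\theta=0$ is $N(\lambda_i-\lambda_j)^2/(\lambda_i\lambda_j)$. The Cramér–Rao inequality for the bounded statistic $G_{ij}$ therefore implies
$$\mathbb EG_{ij}^2\ge\frac{(g_i-g_j)^2}N\min\Big\{\frac{\lambda_i}{\lambda_j},\frac{\lambda_j}{\lambda_i}\Big\}. \tag{19}$$

By Lemma 4.9, Jensen's inequality, (9) and (10),
$$b_j+n_j\ge\mathbb E(1-g_jP_{jj})^2+\sum_{i\ne j}\Big[\frac{L_j^2}4\,\mathbb EG_{ij}^2+g_i^2\,\frac{w_iw_j}{2q}\Big]. \tag{20}$$
As $g_j\le1$, the first term is at least $(1-L_j)^2/4$. Summing against $v_j^2$ gives the term $\chi$.

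It remains to show $b_j+n_j\gtrsim(1-L_j)\min\{1,q\Phi/M\}$. If $g_j\le1/2$, the first term of (20) is at least $1/4$. If $\lambda_j\le1/u_*$, then (4) gives $1-L_j\ge\frac12\sqrt{q/D}\ge q\Phi/(2M)$, and the first term again suffices.

Now suppose $g_j>1/2$ and $\lambda_j>1/u_*$. For each $i\ne j$, either $|g_i|\ge1/4$ or $|g_i-g_j|\ge1/4$. In the first case, the $i$th bracket of (20) is at least $cw_j\Phi_i$ by (4). In the second case, (19) bounds it below by
$$\frac{cw_j}N\min\Big\{\frac{\lambda_i}\kappa,\frac{\lambda_j^2}{\kappa\lambda_i}\Big\}\ge c\,w_j\frac DN\Phi_i .$$
The first term of (20) covers the index $j$, since $w_j\Phi_j\le(1-L_j)^2$. We conclude using $D/N\ge q/M$ and $w_j\ge(1-L_j)/2$. $\square$

## B DEFERRED PROOFS FOR SPECIFIC COVARIANCES

### B.1 PROOF OF THEOREM 4.6

The numbers $L_i$ with $i>K$ are mutually comparable and sum to $M-O(K)\asymp m$. Each therefore has order $m^{-1/2}$, and $\kappa\asymp m^{-1/2}$. It follows that $w_i\asymp m^{-1/2}$ for all $i$, so $q\asymp m$ and $D\asymp N$.

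The bounds $q/D\le\Phi\le\operatorname{tr}\Lambda/(D\kappa)$ give $\Phi\asymp m/N$. Next,
$$\chi\asymp\frac{m^{\alpha-1/2}+m^{3/2-\beta}}{m^\alpha+m^{3/2-\beta}}\asymp\min\{1,\ m^{-1/2}+m^{3/2-\alpha-\beta}\},$$
$$V(1/\kappa)\le\frac1q\sum_{i\le K}w_i+\max_{i>K}(\lambda_i/\kappa)^2\lesssim\frac1m .$$
By (18), $\mathcal R\asymp\mathcal G(1/\kappa)/\mathcal G(\infty)\asymp\chi$. Theorem 4.3 gives the order of $\rho_N$. Since $u(T)=1/\kappa$, Theorems 4.1 and 4.2 show that $T$ attains it. Theorem 4.5 gives the last claim. $\square$

### B.2 PROOF OF PROPOSITION 4.7

We use $\sum_i(1-L_i)=d-M=\lceil\sqrt M\rceil$.

In case 1, $1-L_i\asymp M^{-1/2}$ for $i\ge2$. Hence $\kappa\asymp M^{-3/2}$ and $q\asymp\sqrt M$. By (3) and (4),
$$\min\{1,M^{3/2}/D\}\lesssim\Phi\lesssim(M^{3/2}/D)^{1/2}.$$
So $\Phi\to0$ if and only if $N\gg M^{3/2}$.

In case 2, there are $2(d-M)$ small eigenvalues, which forces $\kappa\le1/M$. The large eigenvalues then contribute at most $1$ to $\sum_i(1-L_i)$. Hence $L_i\to1/2$ for $i>K$, so $\kappa\asymp1/M$ and $q\asymp\sqrt M$. By (3) and (4),
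$$\sqrt M/D\lesssim\Phi\lesssim M^{-1/2}+\sqrt M/D .$$
So $\Phi\to0$ if and only if $N-M\gg\sqrt M$.

In both cases $V(\sqrt M)\le1/q+1/M$, and so
$$\mathcal R\le\frac{(1-L_1+e^{-\sqrt M})^2}{1-L_1}+V(\sqrt M)\to0 .$$
Corollary 4.4 finishes the proof. $\square$

### B.3 PROOF OF PROPOSITION 4.8

From $M=\sum_iL_i\lesssim\kappa^{-1/a}$ and $L_{2M}\le1/2$, we get $\kappa\asymp M^{-a}$. Then $w_i\asymp1$ for $M\le i\le2M$, so $q\asymp M$ and $D\asymp N$. Also $\mathcal E_{\mathsf{TE}}\asymp\chi\asymp M^{-a}$.

For $u\ge1$,
$$V(u)\le\frac\kappa q\sum_i\frac{\min\{1,u\lambda_i\}^2}{\lambda_i}\lesssim M^{-a-1}u^{1+1/a}.$$
Taking $u$ to be a large multiple of $\log M$ shows that $\mathcal R\asymp M^{-a}$.

With $k=M(M/N)^{1/(2a)}\le M$, (3) gives
$$\Phi\asymp(MN)^{-1/2}\sum_{i\le d}\min\{(k/i)^a,(i/k)^a\}.$$
For $k\ge1$, this has order $k/\sqrt{MN}=(M/N)^{(a+1)/(2a)}$. For $k<1$, both $\Phi$ and that power are $O(M^{-a-1})$. Now apply Theorems 4.3 and 4.5. $\square$

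## C AUXILIARY LEMMA

**Lemma C.1** (Entries of a Gaussian projection). *Let $x_i\sim\mathcal N(0,\lambda_iI_n)$, $i\le d$, be independent. Let $\sigma\ge0$, with $d>n$ if $\sigma=0$, and set*
$$\Pi_{ij}=x_i^\top\Big(\sigma I+\sum_kx_kx_k^\top\Big)^{-1}x_j .$$
*Let $u>0$ solve $\sigma u+\sum_i\ell_i(u)=n$. Put $\ell_i=\ell_i(u)$, $\omega_i=\ell_i(1-\ell_i)$ and $r=n-\sum_i\ell_i^2$. There are absolute constants $C,q_1$ with $Cq_1^{-1/2}\le1/2$ such that, if $r\ge q_1$,*
$$\|\Pi_{ii}-\ell_i\|_2\le\frac{C\omega_i}{\sqrt r},\qquad \Big|\frac{r\,\mathbb E\Pi_{ij}^2}{\omega_i\omega_j}-1\Big|\le\frac C{\sqrt r}\quad(i\ne j).$$

*Proof.* Symbols introduced in this proof are local to it.

**Reductions.** It suffices to treat $\sigma=0$. For $\sigma>0$, replace $\sigma I$ by the outer products of $k$ additional $\mathcal N(0,\sigma I/k)$ vectors and let $k\to\infty$. The parameters $u$ and $r$ converge. The entries $\Pi_{ij}$ are bounded by one and converge almost surely. So the bounds pass to the limit, after increasing $q_1$ by one.

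By rescaling, assume $u=1$. Then $\ell_i=\lambda_i/(1+\lambda_i)$ and $r=\sum_i\omega_i\le d-n$. Define
$$\mathbf A=\Big(\sum_kx_kx_k^\top\Big)^{-1},\qquad \tau=\operatorname{tr}\mathbf A,\qquad S=\operatorname{tr}\mathbf A^2,\qquad \zeta=\max\{\tau,1/\tau\},$$
$$Q=I-\Pi,\qquad \Pi^{(k)}_{ij}=x_i^\top\mathbf A^kx_j,\qquad B_i=\Pi^{(2)}_{ii},\qquad c_i=\frac{\lambda_i}{1+\lambda_i\tau}.$$
We have $\sum_i\Pi^{(k+1)}_{ii}=\operatorname{tr}\mathbf A^k$ and $c_i\le1/\tau$. Directly from the definitions,
$$\ell_i/\zeta\le c_i\le\ell_i\zeta,\qquad c_i\tau\le\ell_i\zeta,\qquad |c_i\tau-\ell_i|\le\omega_i(\zeta-1). \tag{21}$$

An inverse Wishart matrix has finite moments of all orders below $(d-n+1)/2$, and $1/\tau$ has all moments. Every expression below is therefore integrable when $q_1$ is large. Given the other vectors, each expression is almost surely smooth in $x_i$ with polynomial growth. This justifies the integrations by parts.

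**Two identities.** Let $\partial_h$ be the derivative in $x_i$ along $h$. From $\partial_h\mathbf A=-\mathbf A(hx_i^\top+x_ih^\top)\mathbf A$ we obtain
$$\partial_h\tau=-2h^\top\mathbf A^2x_i,\qquad \partial_hS=-4h^\top\mathbf A^3x_i,$$
$$\partial_h\Pi_{ij}=Q_{ii}h^\top\mathbf Ax_j+Q_{ij}h^\top\mathbf Ax_i,\qquad \partial_hB_i=2Q_{ii}h^\top\mathbf A^2x_i-2B_ih^\top\mathbf Ax_i,$$
$$\operatorname{div}_{x_i}(\mathbf Ax_j)=\tau Q_{ij}-\Pi^{(2)}_{ij},\qquad \operatorname{div}_{x_i}(\mathbf A^2x_i)=SQ_{ii}-\tau B_i-2\Pi^{(3)}_{ii}.$$

For a scalar function $\phi$, apply $\mathbb E\,x_i^\top F=\lambda_i\mathbb E\operatorname{div}_{x_i}F$ to $F=\phi\,\mathbf Ax_j/(1+\lambda_i\tau)$ and to $F=\phi\,\mathbf A^2x_i/(1+\lambda_i\tau)$. Rearranging gives
$$\mathbb E\big[(\Pi_{ij}-\mathbf 1_{i=j}\,c_i\tau)\phi\big]=\mathbb E\big[c_i(\partial_{\mathbf Ax_j}\phi-R_{ij}\phi)\big], \tag{22}$$
$$\mathbb E[B_i\phi]=\mathbb E\big[c_i(SQ_{ii}\phi+\partial_{\mathbf A^2x_i}\phi-2T_i\phi)\big], \tag{23}$$
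where $R_{ij}=\Pi^{(2)}_{ij}-2c_i\Pi^{(3)}_{ij}$ and $T_i=\Pi^{(3)}_{ii}-c_i\Pi^{(4)}_{ii}$. Since $0\preceq c_i\mathbf A\preceq I$,
$$|R_{ij}|\le\sqrt{B_iB_j},\qquad 0\le T_i\le\Pi^{(3)}_{ii}\le\sqrt S\,B_i .$$

**Step 1: concentration of $\tau$.** Let $y=\log\tau$. The quantity
$$\sum_ic_i\tau-n=(\tau-1)\sum_i\frac{\lambda_i}{(1+\lambda_i)(1+\lambda_i\tau)}$$
has the sign of $y$ and absolute value at least $r(1-e^{-|y|})$. Take $j=i$ and $\phi=\varphi(y)$ in (22), with $\varphi$ odd and increasing. Sum over $i$, using $\sum_i\Pi_{ii}=n$, $\sum_ic_iB_i\le1$ and $\sum_ic_i\Pi^{(3)}_{ii}\le\tau$. This gives
$$r\,\mathbb E\big[(1-e^{-|y|})|\varphi(y)|\big]\le\mathbb E\big[|\varphi(y)|+2\varphi'(y)\big].$$

First take $\varphi(y)=\sinh(64y)$. For large $r$, the left side absorbs the part of the right side where $|y|\ge1$. Hence $\mathbb E\zeta^{64}\le C$.

Next take $\varphi(y)=\sinh^3y\cosh y$. As $(1-e^{-|y|})\cosh y\ge|\sinh y|/2$,
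$$\frac r2\,\mathbb E\sinh^4y\le9\,\mathbb E[\sinh^2y\cosh^2y]\le C(\mathbb E\sinh^4y)^{1/2}.$$
Since $\zeta-1\le2|\sinh y|$, we obtain $\|\zeta-1\|_4\le Cr^{-1/2}$.

**Step 2: size of the diagonal entries.** Take $j=i$ and $\phi=\Pi_{ii}^{15}$ in (22). Using $B_i\le\tau\Pi_{ii}$, we get $\mathbb E\Pi_{ii}^{16}\le32\,\mathbb E[c_i\tau\Pi_{ii}^{15}]$. Hölder's inequality and (21) give $\|\Pi_{ii}\|_{16}\le C\ell_i$.

The matrix $\Pi$ projects onto $\Lambda^{1/2}E$, where $E$ is a uniformly random $n$-dimensional subspace. So $Q$ projects onto $\Lambda^{-1/2}E^\perp$, and has the law of $\Pi$ for the parameters $(\Lambda^{-1},d-n)$. This substitution exchanges $\ell_i$ and $1-\ell_i$ and preserves $r$. Hence $\|Q_{ii}\|_{16}\le C(1-\ell_i)$.

**Step 3: size of $S$.** Since $\sum_i\ell_i=\sum_i\Pi_{ii}$,
$$2\sum_i\ell_iQ_{ii}=\sum_i\big[\ell_iQ_{ii}+(1-\ell_i)\Pi_{ii}\big]\ge r .$$
Thus $\sum_ic_iQ_{ii}\ge r/(2\zeta)$. Take $\phi=S^{31}$ in (23) and sum over $i$. Using $\sum_iB_i=\tau$, $\sum_ic_i\Pi^{(5)}_{ii}\le\tau S$ and $\sum_ic_iT_i\le\tau$, we find
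$$\frac r2\,\mathbb E[S^{32}/\zeta]\le127\,\mathbb E[\zeta S^{31}]\le127\,\big(\mathbb E[S^{32}/\zeta]\big)^{31/32}\big(\mathbb E\zeta^{63}\big)^{1/32}.$$
So $\mathbb E[S^{32}/\zeta]\le Cr^{-32}$. By Cauchy–Schwarz, $\|S\|_{16}\le C/r$.

**Step 4: size of $B_i$.** We have $\partial_{\mathbf A^2x_i}B_i\le2Q_{ii}SB_i$. With $\phi=B_i^3$, (23) gives $\mathbb EB_i^4\le7\,\mathbb E[c_iSQ_{ii}B_i^3]$. Hence
$$\|B_i\|_4\le7\|c_i\|_8\|S\|_{16}\|Q_{ii}\|_{16}\le C\omega_i/r .$$

**Step 5: the diagonal estimate.** Take $j=i$ and $\phi=\Pi_{ii}-\ell_i$ in (22). By (21) and the previous steps,
$$\mathbb E\phi^2=\mathbb E[(c_i\tau-\ell_i-c_iR_{ii})\phi]+2\,\mathbb E[c_iQ_{ii}B_i]\le\frac{C\omega_i}{\sqrt r}\|\phi\|_2+\frac{C\omega_i^2}r .$$
This proves the first claim. It also gives
$$\|c_iQ_{ii}-\omega_i\|_2\le\|c_i-\ell_i\|_4\|Q_{ii}\|_4+\ell_i\|\phi\|_2\le C\omega_ir^{-1/2}. \tag{24}$$

**Step 6: the mean of $B_i$.** With $\phi=1$, (23) and (24) give $\mathbb EB_i=\omega_i\mathbb ES+O(\omega_ir^{-3/2})$. Summing over $i$ gives $\mathbb E\tau=r\,\mathbb ES+O(r^{-1/2})$. By Step 1, $\mathbb E\tau=1+O(r^{-1/2})$. Therefore
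$$\mathbb EB_i=(1+O(r^{-1/2}))\,\omega_i/r .$$

**Step 7: the off-diagonal estimate.** For $i\ne j$, take $\phi=\Pi_{ij}$ in (22):
$$\mathbb E\Pi_{ij}^2=\mathbb E[c_iQ_{ii}B_j]-\mathbb E\big[c_i\Pi_{ij}(\Pi^{(2)}_{ij}+R_{ij})\big].$$
By (24) and Steps 4 and 6, the first term is $(1+O(r^{-1/2}))\omega_i\omega_j/r$. The second has absolute value at most
$$2\,\mathbb E\big[c_i|\Pi_{ij}|\sqrt{B_iB_j}\big]\le C\|\Pi_{ij}\|_2\sqrt{\omega_i\omega_j}/r .$$
So $z=\|\Pi_{ij}\|_2\sqrt{r/(\omega_i\omega_j)}$ satisfies $|z^2-1|\le Cr^{-1/2}(1+z)$. Hence $|z-1|\le Cr^{-1/2}$, which proves the second claim. $\square$
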